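# Realizing Left-Computable Numbers as Rates of Optimal Questionnaires

Claude

*Autonomous unpublished manuscript*

## Abstract

An inspector who screens travellers with a questionnaire recovers only some of their histories when they misreport strategically. We ask which growth rates the number of recovered histories can have when utilities are additive. Call a real number *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. We show that there is an absolute constant $K$ such that a real $\xi\ge K$ is the rate of information extraction of an integer utility if and only if it is left-computable. One known type of traveller and at most $K\xi$ locations suffice. If a history counts only when it is recovered from every type, the rates are exactly the left-computable reals $\xi\ge1$, and two types suffice. In particular, one fixed integer matrix has a noncomputable rate. The proof uses the theorem of Bowen, Chapman and Vidick on tailored nonlocal games.

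## 1. Introduction

An inspector wants to know where each arriving traveller has spent the last $n$ days. Travellers have their own preferences about what is recorded, and the inspector can neither pay them nor check their answers. The only instrument is a list of histories from which each traveller picks one. A long list offers many attractive lies, and a short list omits most true histories. Vora and Kulkarni [1] formulated this trade-off as a leader-follower game, characterized the optimal list, and bounded the rate at which the number of recovered histories grows with $n$. What can this rate be?

The input is a finite table of utilities. By trying all lists of increasing length we can approach the rate from below, so it is left-computable. One would hope for much more, such as a formula, or upper bounds that close in on it. We show that, outside a bounded initial range, left-computability is the only restriction on its value.

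1. There is an absolute constant $K$ such that every left-computable $\xi\ge K$ is exactly the rate for a single known type with an integer utility on at most $K\xi$ locations (Theorem 3.6). At least $\xi$ locations are necessary.
2. For the histories recovered from all types at once, which give the lower bound in [1], no threshold is needed. Every left-computable $\xi\ge1$ occurs with two types (Theorem 3.7).

Hence any characterization that assigns computable numbers to integer utilities fails on one fixed matrix. Our $K$ is very large, and we do not determine the single-type rates between $2$ and $K$.

The main difficulty is exactness. We make a questionnaire encode permutations of the $n$ days that obey prescribed local rules. A questionnaire may break some of the rules, and we must show that this never raises its rate, however slightly. The central result, Theorem 3.5, does so with a linear estimate: a questionnaire whose size is within a factor $e^{\Delta}$ of a counting bound encodes permutations that break only $O(\Delta)$ rules.

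The single-type rate is the information extraction capacity of Vora and Kulkarni [2]. They showed that it generalizes the Shannon capacity of a graph, bounded it from above, and gave a hierarchy of lower bounds converging to it. Our statement is modelled on the description by Hochman and Meyerovitch [3] of the entropies of multidimensional shifts of finite type. The closest result is due to Wydaeghe [4], who realizes all nonnegative left-computable numbers as capacities of Gaussian relay networks and surveys similar theorems for finite-state, multiuser and quantum channels. As in [4], we test longer and longer prefixes of a number on geometrically shrinking parts of a structure. Our setting differs in having one finite classical alphabet, no noise or memory, and a constraint on every pair of words. Xiao [5] recovers permutations from near-optimal inputs, by entropy methods, to prove that quantum capacity is uncomputable. Like [5], we start from the tailored games of [6, 7], which build on [8]. The passage from games to permutations in [6] loses an exponential factor. We need a polynomial loss and prove it in Lemma 3.2. Other tools are credited where they are used.

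## 2. Problem formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator and $\alpha(G)$ for the independence number. Logarithms are natural. $D(\nu)$ is the relative entropy of a distribution $\nu$ with respect to the uniform one. For an $N\times N$ matrix, $\|X\|_F$ is the Frobenius norm and $\|X\|=\|X\|_F/\sqrt N$.

### 2.2 Model

There is a finite set $\mathcal X$ of locations, also called letters, and a finite set $\Lambda$ of types with probabilities $\mathbb P(\lambda)>0$. A sender of type $\lambda$ whose history $x\in\mathcal X^n$ is recorded as $\hat x$ receives $\frac1n\sum_i\mathscr U(\hat x_i,x_i,\lambda)$. We work with the *loss*
$$d_\lambda(x,\hat x)=\sum_i\big(\mathscr U(x_i,x_i,\lambda)-\mathscr U(\hat x_i,x_i,\lambda)\big).$$
Every function on $\mathcal X^2$ that vanishes on the diagonal is a single-letter loss. Positive scaling changes nothing, so rational and integer utilities are interchangeable.

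### 2.3 Game formulation

The receiver publishes a list $I\subseteq\mathcal X^n$, and ties are resolved against the receiver. Thus $x\in I$ is recovered from type $\lambda$ when $d_\lambda(x,\hat x)>0$ for all other $\hat x\in I$. Let $\bar I_\lambda$ be the set of these $x$. By [1], the Stackelberg value is
$$\mathcal D_n=\max_I\sum_\lambda\mathbb P(\lambda)|\bar I_\lambda|.$$
The sender graph $G_\lambda^n$ joins distinct $x,y$ when $d_\lambda(x,y)\le0$ or $d_\lambda(y,x)\le0$.

**Definition 2.1 (Rates).** The *capacity* of type $\lambda$ and the *common rate* of all the types are
$$\Xi_\lambda=\lim_n\alpha(G^n_\lambda)^{1/n},\qquad \Xi_\cup=\lim_n\alpha\big(\textstyle\bigcup_\lambda G^n_\lambda\big)^{1/n}.$$
The *rate of information extraction* is $\lim_n\mathcal D_n^{1/n}$.

Here $\alpha(\bigcup_\lambda G_\lambda^n)$ is the largest number of histories that one list recovers from every type. Products of independent sets are independent, so the two displayed limits exist and are suprema. Also
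$$\min_\lambda\mathbb P(\lambda)\cdot\max_\lambda\alpha(G_\lambda^n)\le\mathcal D_n\le\max_\lambda\alpha(G_\lambda^n),$$
so the rate of information extraction is $\max_\lambda\Xi_\lambda$. For integer utilities, all three rates are therefore left-computable and at least $1$.

*Example 2.1.* Let $\mathcal X=\mathbb Z_3^2$, and let $\tau(a,a')\in\{0,1,-1\}$ be congruent to $a'-a$. For a large $W$, take
$$d\big((a,b),(a',b')\big)=W\big(\tau(b,b')-\tau(a,a')\big)+\mathbf 1[a\ne a'].$$
Two histories with the same first components have opposite losses, so $\alpha(G^n)\le3^n$. For any permutation $\sigma$ of $[n]$, the histories with $b_i=a_{\sigma(i)}$ attain this bound, because the large terms cancel. An optimal list can thus contain a permutation of the days, although the utility never refers to one. □

### 2.4 Some definitions

**Definition 2.2 (System).** A *system* has finitely many permutation variables $g$, bit variables $\kappa$, and constraints of the forms
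$$g(g'p)=g''p,\quad \kappa(gp)=\kappa'(p),\quad \kappa(p)=1\Rightarrow gp=p,\quad \kappa(p)=1-\kappa'(p)\kappa''(p).\tag{1}$$
A *model* interprets the variables as permutations of a finite set $V$ and as functions $V\to\{0,1\}$. A point $p$ is *faulty* if some constraint fails at $p$, and $\Phi$ is the number of faulty points. A nonempty model with $\Phi=0$ is *perfect*.

We use two conventions. In both, "polynomial" refers to the size of the system.

*Compound constraints.* Let $w,w',w_1,w_2,\dots$ be words in the permutation variables and their inverses, and let $B$ be a Boolean circuit applied to bits at $w_1p,w_2p,\dots$. We allow the constraints "$B$ is true" and "if $B$ is true then $wp=w'p$". They reduce to (1) by adding variables for the identity, the inverses, the partial products, the shifted bits and the gates. Perfect models extend to these variables. Conversely, a compound constraint holds at $p$ once the basic ones hold at the images of $p$ under polynomially many fixed words. Each word is a permutation, so each fault affects only polynomially many $p$.

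*Repairs.* For the same reason, changing, adding or deleting $s$ points creates at most $s$ times a polynomial number of new faults. Partial injections are completed arbitrarily to permutations.

**Definition 2.3 (Value).** A *payoff* $\pi(p)\in[0,1]\cap\mathbb Q$ is a function of the bits at $p$. It has *value $\beta$ with penalty $C$* if every model satisfies
$$\sum_{p\in V}\pi(p)\le\beta|V|+C\Phi,$$
and there are perfect models with average payoff arbitrarily close to $\beta$.

## 3. Results

We first construct one system whose payoffs take every left-computable value in an interval. We then convert values into capacities.

### 3.1 A system that recognizes halting

We use the following theorem [7, Theorems 1.1 and 2.31, with the encoding of Section 2.5]. All lengths have been padded to a common value $r$.

**Theorem 3.1 (Bowen, Chapman and Vidick).** *Each Turing machine $M$ described by $k$ bits has a game of the following form, with $r=\mathrm{poly}(k)$.*

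*A uniform seed $e\in\{0,1\}^r$ determines two questions $q(e,0),q(e,1)$. Each answer has $r$ bits, and the question declares some of them readable. The seed and the readable bits determine $r$ affine equations over $\mathbb F_2$ in the $2r$ answer bits. The players win if all the equations hold. These data are computable from $M$ in time $\mathrm{poly}(k)$.*

*A strategy assigns to each question $q$ a list of $r$ commuting Hermitian involutions on a common finite-dimensional space, with joint spectral projections $P^q_a$. The answers $(a,b)$ to $(q,q')$ have probability $\|P_a^qP_b^{q'}\|^2$.*

*If $M$ does not halt, every strategy wins with probability at most $1/2$. If $M$ halts, some strategy always wins and consists of signed permutation matrices, where the readable ones are diagonal and the $2r$ matrices of each seed commute.*

**Lemma 3.2.** *In time $\mathrm{poly}(k)$ one can construct a system $\mathcal H_k$, with $k$ bits describing a machine $M(p)$, such that:*

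*(i) if $M$ halts, there is a perfect model with $M(p)=M$ everywhere;*

*(ii) in every model, at most $\mathrm{poly}(k)\Phi$ points carry a machine that does not halt.*

*Proof.* Write $A\lesssim B$ for $A\le\mathrm{poly}(k)B$. Each point has an address $a(p)=(e,i)\in\mathcal A=\{0,1\}^{r+1}$, where $i$ is bit number $0$. We also read addresses as integers. A signed permutation is encoded by a permutation and a bit. We require the permutations below to preserve $M(p)$, and impose the following constraints for the game of $M(p)$.

* **(H1)** The permutations $t_0,\dots,t_r$ are commuting involutions, and $t_j$ changes exactly bit $j$ of the address.
* **(H2)** Each of $\sigma,s_0,\dots,s_r$ is a product of $2r+1$ switches. A switch is a permutation that sends each $p$ to one of $p,t_0p,\dots,t_rp$, with extra bits saying which. Moreover $a(s_jp)=a(p)+2^j \bmod 2^{r+1}$.
* **(H3)** Signed permutations $X_1,\dots,X_r$ preserve addresses, and $X_{r+l}=t_0X_lt_0$. At points with $i=0$, these $2r$ maps are commuting involutions and the readable ones fix $p$ up to sign. The seed and these signs determine $r$ equations. Each equation, with coefficients $c_1,\dots,c_{2r}$ and right side $c_0$, has its own address-preserving signed permutations $Y_l$, with $Y_lp=X_l^{c_l}p$ and $Y_1\cdots Y_{2r}p=(-1)^{c_0}p$.
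* **(H4)** Suppose $a(p)+2^j<2^{r+1}$. Put $p'=\sigma p$ and $h=\sigma s_j\sigma^{-1}$. Then $q(a(p'))\le q(a(hp'))$ lexicographically. In case of equality, $X_lhp'=hX_lp'$ for all $l\le r$, including signs.

For (i), let the winning strategy act on the basis $\Omega$, and take $V=\Omega\times\mathcal A$. At address $a$, let $X_1,\dots,X_r$ be the matrices of $q(a)$. Let $\sigma$ list the addresses in order of their questions. Every permutation of $\mathcal A$ is a product of $2r+1$ switches, by Beneš's theorem [9]. The prescribed $Y_l$ are signed permutations because $X_l$ preserves the readable signs.

For (ii), repair the permutations so that they preserve $M(p)$ exactly. It then suffices to consider a model with a constant nonhalting machine and to show that its fraction $\phi$ of faulty points is at least $1/\mathrm{poly}(k)$. We may assume that $\phi$ is below a suitable inverse polynomial.

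*Step 1: a product structure.* Put $t^u=t_0^{u_0}\cdots t_r^{u_r}$. For a uniform $z\in\mathcal A$, let $\Omega=a^{-1}(z)$ and $\omega(p)=t^{a(p)\oplus z}p$. The map $p\mapsto(\omega(p),a(p))$ is injective.

For fixed $u$ and $j$, (H1) gives $a(t^up)=a(p)\oplus u$ and $t^{u\oplus 2^j}t_jp=t^up$ outside a fraction $\lesssim\phi$ of the points. Now $a(p)\oplus z$ is uniform and independent of $p$. So, outside an expected fraction $\lesssim\phi$ of the points, $\omega(p)\in\Omega$ and $\omega(t_jp)=\omega(p)$ for all $j$. Since $\mathbb E|\Omega\times\mathcal A|=|V|$, the expected number of points of $\Omega\times\mathcal A$ missed by the map is also $\lesssim\phi|V|$.

Fix a $z$ for which both bounds hold, and repair. We may now assume that $V=\Omega\times\mathcal A$, that $t_j$ and $s_j$ act only on addresses and as intended, that $\sigma$ preserves $\omega$, and that all $X_l,Y_l$ preserve addresses. The fraction of faults remains $\lesssim\phi$.

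*Step 2: dependence on the question only.* Let $X_{a,l}$ be the action of $X_l$ at address $a$. Call $(X_{a,l}\omega)_{l\le r}$ the *record* of $(\omega,a)$. Fix $\omega$. Write $x\preceq x'$ if $\sigma(\omega,x)$ has a smaller question than $\sigma(\omega,x')$, or the same question and the same record. This relation is transitive. By (H4), $x\preceq x+2^j$ whenever $(\omega,x)$ is not faulty and $x+2^j<2^{r+1}$.

We argue as in the sortedness test of [10]. Join $x$ to $x+u$, modulo $2^{r+1}$, by adding the binary digits of $u$ in order. Call this path *blocked* if it meets a fault. If there are $\Phi_\omega$ faults above $\omega$, then for each $u$ at most $(r+2)\Phi_\omega$ paths are blocked. Call $x$ *bad* if, for some $j\le r+1$, at least a quarter of the paths with $u<2^j$ that start at $x$, or of those that end at $x$, are blocked. There are at most $8(r+2)^2\Phi_\omega$ bad positions.

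Let $x<x'$ be positions that are not bad, with $2^{j-1}\le x'-x<2^j$. Fewer than $2^{j-1}$ points of $[x,x']$ have a blocked path from $x$ or to $x'$. Some point has neither, so $x\preceq x'$. Thus, outside a fraction $\lesssim\phi$ of $V$, the record depends only on $\omega$ and the question.

For each question choose a uniformly random address with that question as its representative. The representative of a uniform address is uniform. We can therefore fix representatives so that all but a fraction $\lesssim\phi$ of the records agree with those of the representative.

*Step 3: rounding.* For a seed $e$, let $\delta_e^2$ be the fraction of $\omega$ for which $(\omega,(e,0))$ is faulty or one of the two records of $e$ differs from that of its representative. Then $\mathbb E\delta_e^2\lesssim\phi$. Fix $e$, and write $\delta=\delta_e$ and $X_1,\dots,X_{2r}$ for the matrices at $(e,0)$. The relations (H3) hold within $2\delta$ in $\|\cdot\|$.

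We use the Fourier argument of Gowers and Hatami [11]. For $u\in\mathbb F_2^{2r}$ put $f(u)=\prod_lX_l^{u_l}$. There is an $\eta\lesssim\delta$ with $\|f(u')^*f(u'+u)-f(u)\|\le\eta$ for all $u,u'$. Put $\hat f(a)=\mathbb E_u(-1)^{a\cdot u}f(u)$ and $B_a=\hat f(a)^*\hat f(a)$. Then
$$\sum_a(-1)^{a\cdot u}B_a=\mathbb E_{u'}f(u')^*f(u'+u).$$
So the positive matrices $B_a$ sum to $I$, and $\sum_a\|B_a\|^2\ge1-2\eta$ by Parseval's identity. Under these conditions, de la Salle's theorem [12, Theorem 1.2] gives orthogonal projections $\tilde P_a$ on the same space, summing to $I$, with $\sum_a\|B_a-\tilde P_a\|^2=O(\eta)$.

The representation $\rho(u)=\sum_a(-1)^{a\cdot u}\tilde P_a$ is within $O(\sqrt\eta)$ of $f(u)$ on average. Averaging $\rho(u)=\rho(u')^*\rho(u'+u)$ gives the same bound for every $u$. In particular, there are commuting Hermitian involutions $\tilde X_l$ with $\|\tilde X_l-X_l\|\lesssim\sqrt\delta$.

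Suppose two lists of at most $2r$ commuting Hermitian involutions are termwise within $\epsilon$. For any set $S$ of outcomes, their spectral projections satisfy
$$\Big\|\sum_{a\in S}(P_a-P'_a)\Big\|^2\le\sum_{a\ne b}\|P_aP'_b\|^2=\frac12\sum_a\|P_a-P'_a\|^2\lesssim\epsilon^2,\tag{2}$$
where the last step is again Parseval's identity.

Fix one of the $r$ equations. Let $Q_l$ project onto the $\omega$ with $c_l=1$. By (H3),
$$\Big\|\prod_{l=1}^{2r}(X_lQ_l+I-Q_l)-(I-2Q_0)\Big\|\lesssim\delta .$$
Each $Q_l$ is a function of the diagonal sign matrices of the readable $X$'s, which are within $2\delta$ of those $X$'s. Replace $X_l$ by $\tilde X_l$, and $Q_l$ by the same function of the readable $\tilde X$'s. By (2), the norm is now $\lesssim\sqrt\delta$. Its square is four times the probability that the equation fails under $\tilde P$. Hence $\tilde P$ loses with probability $\lesssim\delta$.

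Finally, for each question choose commuting Hermitian involutions that minimize the largest distance to the matrices of its representative. This is a strategy. At each seed its matrices are within $\lesssim\sqrt{\delta_e}$ of the $\tilde X_l$, since those were candidates in the minimization. By (2) and the triangle inequality, $\sum_{a,b}\|P_a^qP_b^{q'}-\tilde P_{(a,b)}\|^2\lesssim\delta_e$. The strategy therefore loses with probability $\lesssim\mathbb E\delta_e\lesssim\sqrt\phi$. Theorem 3.1 now gives $\phi\ge1/\mathrm{poly}(k)$. ∎

### 3.2 One system for all values

**Theorem 3.3.** *There are a system $\mathcal S$ and a constant $C_0$ such that every left-computable $\beta\in[1/4,3/4]$ is the value, with penalty $C_0$, of some payoff on $\mathcal S$.*

*Proof. Step 1: a universal set.* List the left-computable numbers in $[0,1]$ as $\beta_1,\beta_2,\dots$, so that the rationals below $\beta_e$ can be enumerated uniformly in $e$. Put $\delta_e=2^{-e-1}$. For integers $0\le i,j<1/\delta_e$, let
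$$\mu=(2^{-e},i\delta_e,j\delta_e),\qquad s_\mu=i\delta_e+j\delta_e^2 .$$
Let $\mathcal C\subset[0,1)^4$ consist of all points $\big(\mu,(3-|\mu|^2+t)/4\big)$, where $t\in[0,\delta_e^2]$ is rational and either $t=0$ or $s_\mu+t<\beta_e$. This set is computably enumerable. Put $H(\theta)=\sup_{y\in\mathcal C}\theta\cdot y$.

If $\beta_e<1$, choose $\mu$ of index $e$ with $0\le\beta_e-s_\mu<\delta_e^2$, and let $\theta=(\mu,2)/20$. At the point $y$ given by $(\mu',t')$,
$$40\,\theta\cdot y=3+|\mu|^2-|\mu-\mu'|^2+t'.$$
If $\mu'\ne\mu$ has index $e'$, then $|\mu-\mu'|^2\ge\delta_{e'}^2\ge t'$. So the supremum is approached with $\mu'=\mu$. We have found a rational $\theta\ge0$ with
$$|\theta|_1\le1/4,\qquad 40H(\theta)-\beta_e\in\mathbb Q.\tag{3}$$

*Step 2: a tower of systems.* We define systems $\mathcal S_1,\mathcal S_2,\dots$, with $\mathcal S_m$ computable in time $\mathrm{poly}(m)$. Each has its own permutations and may read the bits of earlier ones. The bits of $\mathcal S_m$ include $\mathrm{up}_m$, a digit vector $b_m\in\{0,1,2,3\}^4$ and a vector $\gamma_{m+1}\in\{0,1\}^4$. The system $\mathcal S_1$ also has $\gamma_1\in\{0,1\}^4$.

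A model of the tower is a chain $V_1\supseteq V_2\supseteq\cdots$ of finite sets, eventually empty, with the variables of $\mathcal S_m$ interpreted on $V_m$. Let $\Phi_m$ count the $p\in V_m$ that violate a constraint of $\mathcal S_m$ or the equivalence $p\in V_{m+1}\Leftrightarrow\mathrm{up}_m(p)=1$.

Put $y_m=\sum_{j\le m}4^{-j}b_j$. The constraints of $\mathcal S_m$ are as follows.

* **(T1)** The system of Lemma 3.2 holds, with $M(p)$ the machine that enumerates $\mathcal C$ until it finds a point coordinatewise at least $y_m(p)$.
* **(T2)** For a permutation $g$, if $\mathrm{up}_m(p)=1$ then $\mathrm{up}_m(gp)=0$ and $y_m(gp)=y_m(p)$. If $\mathrm{up}_m(p)=0$ then $\gamma_{m+1}(p)=0$.
* **(T3)** Each coordinate of $4\gamma_m-b_m-2\gamma_{m+1}$ at $p$ equals $\varphi(g'p)-\varphi(p)$, for its own permutation $g'$ and integer variable $\varphi\in[-5,5]$.

Constraint (T3) forces the sum of this vector over $V_m$ to vanish, up to $\mathrm{poly}(m)\Phi_m$. Conversely, if the sum vanishes, then for each coordinate we can order $V_m$ so that the partial sums stay in $[-5,5]$, and this satisfies (T3).

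Let $y$ be a point of $\mathcal C$ truncated to $m_*$ digits in base four, and let the $b_m$ be constant and equal to its digits. Take $|V_1|$ sufficiently divisible, $|V_m|=2^{1-m}|V_1|$ for $m\le m_*$, and $V_{m_*+1}=\emptyset$. Give $\gamma_m$ the mean $\sum_{j=m}^{m_*}4^{m-1-j}b_j$ on $V_m$, and use copies of the models of Lemma 3.2(i). This gives a model without faults in which $\gamma_1$ has mean $y$. Call such models *standard*.

We claim that every model satisfies, for $\theta\ge0$ with $|\theta|_1\le1$,
$$\sum_{V_1}\theta\cdot\gamma_1\le H(\theta)|V_1|+\sum_m2^{-m}\mathrm{poly}(m)\Phi_m.\tag{4}$$
Let $\psi_m$ be $H(\theta)-\theta\cdot y_m$ truncated to $[0,4^{-m}|\theta|_1]$, so that $\psi_0=H(\theta)$. Where the machine in (T1) halts, $\theta\cdot y_m\le H(\theta)$, and hence $\psi_{m-1}\ge4^{-m}\theta\cdot b_m+\psi_m$. By Lemma 3.2(ii), (T2) and (T3), the following hold up to errors of $4^{-m}\mathrm{poly}(m)\Phi_m$:
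$$\sum_{V_m}\psi_{m-1}\ge4^{-m}\sum_{V_m}\theta\cdot b_m+2\sum_{V_{m+1}}\psi_m,$$
$$4^{1-m}\sum_{V_m}\theta\cdot\gamma_m=4^{-m}\sum_{V_m}\theta\cdot b_m+2\cdot4^{-m}\sum_{V_{m+1}}\theta\cdot\gamma_{m+1}.$$
So $Z_m=\sum_{V_m}(4^{1-m}\theta\cdot\gamma_m-\psi_{m-1})$ satisfies $Z_m\le2Z_{m+1}+4^{-m}\mathrm{poly}(m)\Phi_m$. Iterating proves (4).

*Step 3: one system simulates the tower.* Number the variables of the tower. Fix a Turing machine with a one-way infinite tape that starts blank and runs forever in phases. In phase $m$ it computes $\mathcal S_m$ in the form (1). For each constraint in turn, it puts marks $1,2,3$ on the squares numbered by the variables of the constraint, and passes through a state that *announces* its form. The last step of the phase announces "end", with mark $1$ on the square of $\mathrm{up}_m$. This happens at a time $T_m\le\mathrm{poly}(m)$. Fix an integer $K_0\ge\sum_m2^{1-m}T_m^2$.

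In the intended model of $\mathcal S$, each $p\in V_m\setminus V_{m+1}$ becomes a triangle of cells $(p,t,j)$, $1\le j\le t\le T_m$. Row $t$ displays the configuration at time $t$. Permutations $\mathsf e$ and $\mathsf n$ increase $j$ and $t$ respectively. Bits say whether a point is a cell, whether it is *first* or *last* in its row, and whether its row is *final*. A *root* is a cell that is both first and last. The constraints are these.

* **(S1)** $\mathsf e$ maps the non-last cells onto the non-first cells. $\mathsf n$ maps the non-final cells onto the non-last cells, preserving the bit "first". At a non-final cell $i$, we have $\mathsf{en}i=\mathsf{ne}i$ if $i$ is not last, and $\mathsf{en}i$ is last otherwise.
* **(S2)** A root displays the initial configuration, and successive rows obey the usual local transition rules. The announcement, the bit "final" and three *row bits* are constant along rows. One *column bit* is constant along columns. A row is final exactly when it announces "end" and its first row bit is $0$.
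* **(S3)** A permutation $\mathsf p_0$ commutes with $\mathsf n$ at all cells outside the "end" rows. Permutations $\mathsf p_1,\mathsf p_2,\mathsf p_3$ map cells to cells, preserve "first" and "last", and commute with $\mathsf e$ at non-last cells.
* **(S4)** In an announcing row, at the cell with mark $l$, row bit $l$ equals the column bit and $\mathsf p_l$ agrees with $\mathsf p_0$. At the first cell of the row, the announced constraint holds for the row bits and $\mathsf p_1,\mathsf p_2,\mathsf p_3$.
* **(S5)** For a further permutation $\mathsf h$, if $i$ is a root then $\mathsf hi,\dots,\mathsf h^{K_0-1}i$ are not. Four bits $\gamma(i)$ copy the column bits of $\gamma_1$ when $i$ is a root, and vanish otherwise.

This is a finite list of compound constraints.

A standard model of the tower gives a perfect model of $\mathcal S$ as follows. Column bits hold the bit variables, with value $0$ where these are undefined. In phase $m$, put $\mathsf p_0(p,t,j)=(gp,t,j)$ if variable $j$ is a permutation $g$ of $\mathcal S_m$, and let $\mathsf p_0$ fix the other cells. Extend the marked values along announcing rows. Pad with non-cells to exactly $K_0|V_1|$ points.

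Conversely, take any model of $\mathcal S$ on a set $V$, with $\Phi$ faults. As long as no fault is met, (S1) shows that a non-final row of length $t$ is followed by one of length $t+1$, and that a row of length $t\ge2$ is preceded by one of length $t-1$. Let $V_m$ be the set of roots whose triangle reaches row $T_m$ without a fault. Read the bit variables from the columns.

Let $g$ be a permutation variable of $\mathcal S_m$, with number $j$. Suppose it is first announced in row $t$, with mark $l$. Let $p\in V_m$, and suppose that no fault is met in what follows. By (S3), $\mathsf p_l$ maps row $t$ of $p$ onto a row of length $t$. Going backward from that row we reach a root $p'$. Going forward we reach row $T_m$, because only "end" rows are final. So $p'\in V_m$, and we put $gp=p'$.

By (S4), $\mathsf p_0(p,t,j)=(p',t,j)$, so this partial map is injective. By (S3), the same identity holds in the later rows of the phase. Hence every $\mathsf p_l$ that is tied to column $j$ in this phase acts as $g$. Complete $g$ to a permutation of $V_m$. By (S4), a constraint of $\mathcal S_m$ holds at $p$ whenever the permutation values it uses were defined in this way. By (S2), $p\in V_{m+1}\Leftrightarrow\mathrm{up}_m(p)=1$, unless a fault occurs by row $T_{m+1}$.

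These arguments inspect only the images of $p$ under $\mathrm{poly}(m)$ words that depend on $m$ alone. Therefore $\Phi_m\le\mathrm{poly}(m)\Phi$. All but $O(\Phi)$ roots lie in $V_1$, and (S5) gives $|V_1|\le|V|/K_0+O(\Phi)$. The series in (4) converges, so
$$\sum_V\theta\cdot\gamma\le H(\theta)|V|/K_0+C_0\Phi$$
with $C_0$ independent of $\theta$. The standard models approach the average $H(\theta)/K_0$.

*Step 4: the payoff.* Let $\beta_e$ be the fractional part of $40K_0\beta$, and take $\theta$ from (3). Then $\theta_0=\beta-H(\theta)/K_0$ is a rational number in $[0,3/4]$. The payoff $\theta_0+\theta\cdot\gamma$ has value $\beta$ with penalty $C_0$. ∎

### 3.3 From systems to utilities

Fix $\mathcal S$ and $C_0$ from Theorem 3.3, a payoff $\pi$ of value $\beta$ with penalty $C_0$, and positive integers $N_0\le N_1$. Implied constants in this subsection depend only on $\mathcal S$ and $C_0$.

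**Tests.** There is one *slot* for each permutation variable, and two more slots called $0$ and $*$. A *label* $\ell$ is an assignment of the bit variables that obeys the constraints of the fourth form in (1), together with a *bonus bit* $b$. Give each slot $s$ two real variables $v_s,w_s$. The *tests* $p_0,\dots,p_R$ are the following functions of the label and these variables.

* **(P0)** $p_0=(b-\pi(\ell))v_0^2$.
* **(P1)** $v_g-v_0$ and $w_g-w_0$, for each permutation variable $g$.
* **(P2)** $v_gw_g-v_0w_0$, for each permutation variable $g$.
* **(P3)** For the constraints of the first three forms in (1), respectively,
$$v_gw_0-v_{g''}w_{g'},\qquad \kappa v_0w_0-\kappa'v_gw_g,\qquad \kappa(v_g-v_0)w_0 .$$

Each test vanishes at the origin and has absolute value at most $2$ when the variables lie in $[-1,1]$.

Given a model on $V$ and vectors $v,w\in\mathbb R^V$, substitute $(v_{gi},w_{gi})$ in slot $g$ and $(v_i,w_i)$ in slot $0$, and sum over $i\in V$. The tests (P1) and (P2) give zero. A test (P3) gives $v^{\mathsf T}Mw$, where each column of $M$ has $\ell_1$-norm at most $2$. If its constraint fails at $f$ points, then $f\le\|M\|_F^2\le2f$.

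**Classes.** Let $Z=\{\pm1\}^2$, a group under multiplication. We define an oriented graph whose vertices are called *classes*. It has *anchors* $o_1,\dots,o_{R+5}$, with $o_j\to o_{j'}$ for $j<j'$. It has classes $(1,y),(2,y),(3,y),(4,y,y')$ for $y,y'\in Z$, whose first entry is their *sort*. The remaining arcs are
$$(4,y,y')\to(1,y),\ (2,y'),\ (3,yy'),\qquad\text{and}\qquad o_{j+1}\to a\to o_j\ \text{ for every $a$ of sort }j.$$
A clique containing a non-anchor has at most four vertices. So the anchors form the only clique of size $R+5$. Also, $o_{j+1}\to a\to o_j$ holds only when $a$ has sort $j$.

**Lines.** Choose a finite group $\Gamma$ and disjoint three-element sets $L_a\subset\Gamma$, one for each class, with union $L$, such that:

* no nonempty reduced word of length at most $6$ in the elements of $L$ equals the identity;
* each $L_a^{-1}L_a$ generates $\Gamma$.

Random elements of a large alternating group have both properties with high probability. A fixed reduced word moves a given point with probability tending to $1$, and two random elements generate the group with probability tending to $1$ by Dixon's theorem [13].

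Suppose $x\ne x'$, $x=hl$ and $x'=hl'$ with $l,l'\in L$. By the first property, $h,l,l'$ are unique. We say that $x,x'$ lie on the *line* $hL$, and that their classes there are those of $l,l'$. The same property shows that three distinct, pairwise collinear elements lie on one line, since a relation $l_1^{-1}l_2\,l_3^{-1}l_4=l_5^{-1}l_6$ between their quotients forces $l_2=l_3$.

Write $x\to x'$ if $x,x'$ are collinear and their classes form an arc. Put $\chi_r(x,x')=y$ if they are collinear with classes $(3,y)$ and $o_{r+5}$, and $\chi_r(x,x')=(0,0)$ otherwise. Every $\chi_r$ vanishes, in both orders, on pairs joined by an arc. Each pair $(x,x')$ is of exactly one of four *kinds*: $x=x'$; $\chi_0(x,x')\ne0$; $\chi_0(x',x)\ne0$; or none of these.

**The utility.** An *ordinary letter* is $c=(\ell,(x_s)_s,z)$, with $x_s\in\Gamma$ for each slot and $z\in[N_b]$. Put $W=4R+6$ and
$$F(c,c')=W\sum_s\big(\mathbf 1[x_s\to x_s']-\mathbf 1[x_0\to x_0']\big)+\sum_{r=0}^Rp_r\big(\ell,(\chi_r(x_s,x_s'))_s\big).$$
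Let $J(c,c')=1$ in the following two cases, and $J(c,c')=0$ otherwise:

* $x_0\ne x_0'$, and $(x_0,x_0')$ and $(x_*,x_*')$ are of different kinds;
* $x_0=x_0'$, $\ell=\ell'$ and $z\ne z'$.

The loss is
$$d(c,c')=F(c,c')-F(c',c)-W\,\mathbf 1[\ell\ne\ell']+J(c,c').\tag{5}$$
For Theorem 3.7 we also allow any finite number of *blank letters*, all with the label "blank". The loss is $0$ between blank letters, and $-1$ between a blank and an ordinary letter in either order.

**A large list.** Take a perfect model on $[m]$. Choose bonus bits with $b_1+\dots+b_i=\lfloor\pi(1)+\dots+\pi(i)\rfloor$ for all $i$. This defines labels $\ell_i$, and the sum of $b_i-\pi(i)$ over any interval lies in $(-1,1)$.

Let $x\in\Gamma^m$ have $x_1$ equal to the identity, and let $z\in\prod_i[N_{b_i}]$. Form the history whose $i$th letter has label $\ell_i$ and last component $z_i$, with $x_i$ in slot $0$, $x_{gi}$ in slot $g$, and $x_{i-1}$ in slot $*$, read cyclically.

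Between two such histories, the terms of $F$ other than $p_0$ sum to zero. If $x=x'$, the loss is the number of $i$ with $z_i\ne z'_i$. Otherwise, cut $[m]$ into maximal intervals on which the kind of $(x_i,x_i')$ is constant. Each interval of unequal pairs starts at some $i\ge2$, where $J=1$, and its $p_0$ terms contribute more than $-1$. So the histories form an independent set. Taking disjoint unions of nearly optimal perfect models, we obtain lists of ordinary histories with $m\to\infty$ whose sizes have $m$th roots tending to
$$\xi=|\Gamma|\,N_0^{1-\beta}N_1^{\beta}.\tag{6}$$

For the converse, we must find words with prescribed classes inside an arbitrary dense set. The next lemma does this on random lines, with an error linear in the logarithm of the density. Its proof follows Maurey's method of infimal convolution [14].

**Lemma 3.4.** *Let $A\subseteq\Gamma^n$ have density at least $e^{-\Delta}$, and let $\mathbf a=(a_1,\dots,a_n)$ be classes. Put*
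$$\rho(h,\mathbf a)=\min_{x\in A}\#\{i:x_i\notin h_iL_{a_i}\}.$$
*For uniform $h\in\Gamma^n$ and $\epsilon=|\Gamma|^{-2}$, we have $\mathbb E_h e^{\epsilon\rho(h,\mathbf a)}\le e^\Delta$.*

*Proof.* For $f:\Gamma^n\to\mathbb R$, let $\tilde f(h)=\min_x\big(f(x)+\epsilon\#\{i:x_i\notin h_iL_{a_i}\}\big)$. We show that $\mathbb Ee^{\tilde f}\,\mathbb Ee^{-f}\le1$. The lemma follows by taking $f=0$ on $A$ and $f=n$ elsewhere.

Let $n=1$ and normalize $\min f=0$. Replacing $f$ by $\min(f,\epsilon)$ leaves $\tilde f$ unchanged and does not decrease $\mathbb Ee^{-f}$. Now $\tilde f(h)$ is the minimum of $f$ on $hL_{a_1}$. Put $s=\max f\le\epsilon$. The sets $hL_{a_1}$ form a connected hypergraph on $\Gamma$, so $f$ varies by at least $s/|\Gamma|$ on one of them. Hence $\mathbb Ef-\mathbb E\tilde f\ge\epsilon s/3$. By Hoeffding's lemma,
$$\log\mathbb Ee^{\tilde f}+\log\mathbb Ee^{-f}\le-\epsilon s/3+s^2/4\le0.$$

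For $n>1$, put $f_1(x_n)=-\log\mathbb Ee^{-f(\cdot,x_n)}$. Apply the induction hypothesis for each $x_n$ and minimize over $x_n$. This gives $\mathbb Ee^{\tilde f(\cdot,h_n)}\le e^{\tilde f_1(h_n)}$. The case $n=1$ finishes the proof. ∎

**Theorem 3.5.** *There is a constant $C_1$, depending only on $\mathcal S$ and $C_0$, with the following property. Let $I$ be a nonempty independent set of histories of length $n$ for the loss above. Suppose each history has $m$ ordinary letters, of which $m_+$ have bonus bit $1$. Define $\Delta$ by*
$$|I|=e^{-\Delta}\,|\Gamma|^mN_0^{m-m_+}N_1^{m_+}.$$
*Then $\Delta\ge0$ and $m_+\le\beta m+C_1\Delta$.*

*Proof. Step 1: disjoint boxes.* We begin with a volume argument of Hansel's type [15]. For $\mathbf c\in I$, let $E_{\mathbf c}$ be the set of $(x,\zeta)\in\Gamma^n\times(0,1]^n$ such that, at each ordinary position $i$, the letter $c_i$ has $x_i$ in slot $0$ and last component $\lceil N_b\zeta_i\rceil$.

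Adding the two losses between distinct histories cancels $F$. So $J=1$ at some position, and their boxes are disjoint. The union $E$ of the boxes has uniform measure $e^{-\Delta}$, and thus $\Delta\ge0$. Its projection $A\subseteq\Gamma^n$ has density at least $e^{-\Delta}$. For each $x\in A$, choose a history $\mathbf c_x$ whose box has $x$ in its projection.

*Step 2: arcs are copied.* Let $x,x'\in A$, and consider a position with $x_i\to x_i'$. Call it *aligned* if the letters of $\mathbf c_x$ and $\mathbf c_{x'}$ there are both blank, or have the same label and form an arc in every slot.

At an aligned position the loss is $0$. At any other position with $x_i\to x_i'$ it is at most $-1$, since $-W+4(R+1)+1=-1$. The remaining positions contribute $O(1)$ each, and the total loss is nonnegative. So all but $O(\#\{i:x_i\not\to x_i'\})$ positions are aligned.

*Step 3: probing the list.* For $y,y'\in Z^n$, consider $R+9$ sequences of classes: the constant sequences $o_j$, and
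$$(1,y),\quad(2,y'),\quad(3,yy'),\quad(4,y,y'),$$
read coordinatewise. Let $\mathrm{err}(y,y')$ be the sum of $\rho(h,\cdot)$ over them, and put $\epsilon'=\epsilon/(R+9)$. By Lemma 3.4 and Hölder's inequality, we can fix $h$ with $\mathbb E_{y,y'}e^{\epsilon'\mathrm{err}(y,y')}\le e^\Delta$. Put $\overline{\mathrm{err}}(u)=\mathbb E_y\,\mathrm{err}(y,yu)$. Jensen's inequality gives
$$\mathbb E\,\mathrm{err}=O(\Delta),\qquad\mathbb E_ue^{\epsilon'\overline{\mathrm{err}}(u)}\le e^\Delta.\tag{7}$$

For each sequence $\mathbf a$, fix a word $x\in A$ attaining $\rho(h,\mathbf a)$, and write $\mathbf c[\mathbf a]=\mathbf c_x$. Let $V$ be the set of ordinary positions of $\mathbf c[o_1]$, and let $\ell_i$ be its labels.

Call a position $i$ *regular* for $(y,y')$ if all $R+9$ chosen words have their prescribed classes on $h_iL$, and the position is aligned for every prescribed arc. By Step 2, only $O(\mathrm{err}(y,y'))$ positions are not regular.

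At a regular position, all these histories have the label $\ell_i$. Suppose $i\in V$ and fix a slot $s$. The symbols of the anchor histories are pairwise joined by arcs. So they lie on one line, which does not depend on $(y,y')$, and their classes are $o_1,\dots,o_{R+5}$ in order. Each of the other four symbols is joined to two of them. It therefore lies on the same line and has the prescribed sort.

For $j\le3$, define $f^j_{i,s}(y)\in Z$ so that the symbol of $\mathbf c[(j,y)]$ has class $(j,f^j_{i,s}(y))$ on this line. If there is no such line or class, put $f^j_{i,s}(y)=(1,1)$. At regular positions, the arcs leaving the symbol of sort $4$ give
$$f^1_{i,s}(y)\,f^2_{i,s}(y')=f^3_{i,s}(yy').\tag{8}$$

*Step 4: linearity.* Equation (8) is the test of Blum, Luby and Rubinfeld [16], and we use its Fourier analysis [17]. Suppose one of its two sign components fails with probability $\eta$. For that component,
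$$1-2\eta=\sum_S\hat f^1(S)\hat f^2(S)\hat f^3(S)\le\max_S|\hat f^j(S)|\qquad(j=1,2,3).$$
So each function is $\eta$-close to a signed character of $Z^n=\{\pm1\}^{2n}$. If $\eta<1/8$, these characters satisfy (8) with probability above $1/2$, and hence always. If $\eta\ge1/8$, take all three characters to be $1$. In both cases they satisfy (8) and are $8\eta$-close to the functions. By (7), the sum of all the $\eta$ is $O(\Delta)$.

Let $\psi_{i,s}$ be the pair of characters obtained for $f^3_{i,s}$. For slot $0$ take $\psi_{i,0}(u)=u_i$ instead, which is the true value at regular positions.

Fix any $u\in Z^n$ and let $y$ be uniform. Both $y$ and $yu$ are uniform. So the expected number of positions that are irregular for $(y,yu)$, or where some $f^1_{i,s}(y)$ or $f^2_{i,s}(yu)$ differs from its character, is $O(\overline{\mathrm{err}}(u)+\Delta)$. Outside that many positions, then, $\mathbf c[(3,u)]$ and all the anchor histories have label $\ell_i$. For such $i\in V$, their symbols in each slot $s$ are collinear with classes $(3,\psi_{i,s}(u))$ and $o_1,\dots,o_{R+5}$.

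*Step 5: the tests hold separately.* Compare $\mathbf c[(3,u)]$ with $\mathbf c[o_{r+5}]$. At the positions of $V$ just described, there are no arcs, the labels agree, $J=0$, and only test $r$ is active. The loss is $p_r(\ell_i,(\psi_{i,s}(u))_s)$ in one direction and its negative in the other. Blank positions contribute $0$. Both total losses are nonnegative, so
$$P_r(u):=\sum_{i\in V}p_r\big(\ell_i,(\psi_{i,s}(u))_s\big)=O(\overline{\mathrm{err}}(u)+\Delta).$$
We combine this with (7) and the entropy inequality $\mathbb E_\nu f\le D(\nu)+\log\mathbb Ee^f$. There is a constant $C\ge1$ such that
$$|\mathbb E_\nu P_r|\le C\,(\Delta+D(\nu))\quad\text{for every distribution $\nu$ on $Z^n$.}\tag{9}$$
This remains true, with a larger constant, if we alter $O(\Delta)$ of the characters.

*Step 6: extracting a model.* Write $u=(v,w)$ with $v,w\in\{\pm1\}^n$. A sign with mean $t$ has relative entropy at most $t^2$.

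Fix a permutation variable $g$. Let $U$ be the set of $j\in V$ such that the character $v_j$ is not the first component of any $\psi_{i,g}$. After cancellation, the sum for the test $v_g-v_0$ consists of $|U|$ signed characters, minus $\sum_{j\in U}v_j$. None of these characters is $+v_j$ with $j\in U$.

Let $\nu$ give the signs $v_j$, $j\in U$, the mean $t\in(0,1)$, with all signs independent and the others uniform. Compared with the uniform distribution, each of the $|U|$ characters gains at most $t^2$ in mean. Applying (9) to both distributions gives
$$(t-t^2)|U|\le C(2\Delta+t^2|U|).$$
A small constant $t$ yields $|U|=O(\Delta)$. The same argument applies to $w$. After $O(\Delta)$ alterations, we thus have $\psi_{i,g}(u)=(v_{gi},w_{\tilde gi})$ for permutations $g,\tilde g$ of $V$.

Each sum for (P2) or (P3) now has the form $v^{\mathsf T}Mw$, with columns of $\ell_1$-norm at most $2$. Take $v$ uniform. Given $v$, take the $w_j$ independent with means $t(M^{\mathsf T}v)_j$, where $t\le1/2$. Then the mean of the sum is $t\|M\|_F^2$, and $D(\nu)\le t^2\|M\|_F^2$. For a small constant $t$, (9) gives $\|M\|_F^2=O(\Delta)$.

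For (P2), this says that $g$ and $\tilde g$ differ at $O(\Delta)$ points. Replace each $\tilde g$ by $g$ and apply the same argument to (P3). We find that the permutations $g$ and the labels $\ell_i$ form a model on $V$ with $O(\Delta)$ faults.

Finally, $P_0$ is the constant $m_+-\sum_{i\in V}\pi(\ell_i)$, which is $O(\Delta)$ by (9). By Definition 2.3, $m_+\le\beta m+O(\Delta)$. ∎

Thus each extra bonus letter costs a fixed amount in $\log|I|$, while it earns only $\log(N_1/N_0)$. We can make this gain as small as we please.

### 3.4 The possible rates

**Theorem 3.6.** *There is an absolute constant $K$ such that, for every real $\xi\ge K$, the following are equivalent.*

1. *$\xi$ is left-computable.*
2. *$\xi$ is the rate of information extraction for some finite set of types with integer utilities.*
3. *$\xi$ is the capacity of a single type with an integer utility on at most $K\xi$ locations.*

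*Proof.* Section 2.3 gives (3)⇒(2)⇒(1). Let $\xi$ be left-computable and large. Put
$$N_0=\lfloor\xi/|\Gamma|\rfloor-2,\qquad N_1=N_0+5,$$
and define $\beta$ by (6). Then $\beta$ is left-computable. For large enough $K$, we have $\beta\in[1/4,3/4]$ and $N_0\ge5C_1$.

Take the payoff from Theorem 3.3 and the loss (5), without blank letters. The loss is rational, and the number of letters is $O(N_1)$, which is at most $K\xi$ for large $K$. The lists constructed in Section 3.3 show that the capacity is at least $\xi$.

By Theorem 3.5, an independent set with fixed $m$ and $m_+$ satisfies
$$\log|I|\le m\log\xi-(1-5C_1/N_0)\,\Delta.\tag{10}$$
Here $m=n$, so $|I|\le\xi^n$. There are at most $n+1$ values of $m_+$. Hence $\alpha(G^n)\le(n+1)\xi^n$, and the capacity is exactly $\xi$. ∎

A second type can force most letters to be blank. This takes an exact root of the rate and removes the threshold.

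**Theorem 3.7.** *A real number is the common rate $\Xi_\cup$ of finitely many types with integer utilities if and only if it is left-computable and at least $1$. Two types suffice.*

*Proof.* Necessity was shown in Section 2.3, and a one-letter alphabet gives the rate $1$. Let $\xi>1$ be left-computable, and let $k\ge2$ be a large integer.

For the first type, use the construction of Theorem 3.6 for the number $\xi^k$, with one blank letter for each ordered pair of ordinary letters. For the second type, let the loss be $1$ between distinct blank letters and $-(k-1)$ between any other distinct letters.

Take a list of ordinary histories $(c_1,\dots,c_m)$ from Section 3.3. Append to each history $k-1$ copies of the blank string
$$(c_1,c_1),(c_1,c_2),\dots,(c_{m-1},c_m),(c_m,c_m).$$
If two histories differ at $j\ge1$ places, their blank strings differ at $j+1$ or more. The new list is therefore independent for both types. Its length is $km+k-1$, so $\Xi_\cup\ge\xi$.

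Conversely, let $I$ be independent for both types. At the cost of a factor $(n+1)^2$, fix $m$ and $m_+$. We may assume $|I|\ge2$. Let $a$ be the least number of positions at which two distinct histories have the same ordinary letter. The second type, applied to a minimizing pair, gives $(k-1)(m-a)<n-m$, that is,
$$km<n+(k-1)a.\tag{11}$$

Consider the set $E$ from Step 1 of Theorem 3.5. Any two of its points have at least $a$ positions with $x_i=x'_i$ and $|\zeta_i-\zeta_i'|<1/N_0$. Condition on all the $\zeta_i$ modulo $1/N_0$. Then $E$ becomes a family of words over $q=|\Gamma|N_0$ symbols, any two of which agree in at least $a$ positions.

By the diametric theorem of Ahlswede and Khachatrian [18], a largest such family consists, for some $j$, of the words that have a fixed symbol in at least $a+j$ of the first $a+2j$ positions. Its density is at most the probability that a $\pm1$ walk with upward probability $1/q$ ever reaches $a$, which is $(q-1)^{-a}$. Hence $\Delta\ge a\log(q-1)$.

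Apply (10) with $\xi^k$ in place of $\xi$, and use (11):
$$\log|I|\le n\log\xi+a\Big[(k-1)\log\xi-(1-5C_1/N_0)\log(q-1)\Big].$$
As $k\to\infty$ we have $q=\xi^k-O(1)$, so the bracket tends to $-\log\xi<0$. For large $k$, then, $|I|\le\xi^n$ for all $n$, and $\Xi_\cup=\xi$. ∎

**Corollary 3.8.** *There is a single type with an integer utility whose capacity $\Xi$ is Turing equivalent to the halting problem. No computable sequence of rational upper bounds converges to $\Xi$. The least $n$ with $\alpha(G^n)^{1/n}>\Xi-2^{-j}$ is not bounded by any computable function of $j$.*

*Proof.* Apply Theorem 3.6 to $\lceil K\rceil+\sum4^{-e}$, where the sum is over the indices $e\ge1$ of halting machines. This number is left-computable, and its digits in base four encode the halting problem. Either a convergent sequence of upper bounds or a computable bound on $n$, combined with exhaustive search over lists, would compute it. ∎

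*Remark.* Some threshold is necessary in Theorem 3.6. If $d(x,y)+d(y,x)>0$ for two letters, the balanced histories on these letters give $\Xi\ge2$. Otherwise all histories are adjacent and $\Xi=1$. We do not know whether every left-computable number in $[2,K)$ is a capacity. Our losses also rely on their antisymmetric part, so the results say nothing about the possible Shannon capacities of graphs. □
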